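# An Error Floor for Unmodified Logistic Regression on Differentially Private Three-Party Data Release

Claude

*Autonomous unpublished manuscript*

## Abstract

In *multi-party data release*, the owners of different columns of a table privatize their columns separately, sharing only randomness, and publish the concatenation. Wu et al. (2022) gave a release on which ordinary least squares is consistent with no correction for the noise, and proposed extending it to logistic regression. We show that no $(\varepsilon,\delta)$-private release makes unmodified logistic regression, without intercept or penalty, consistent once two features and the label belong to three different parties.

Let $R\le1$ bound the norm of the optimal weights, and let $\eta=(1-\delta)/(1+e^\varepsilon)$. Every release has error $\Omega(\min\{R\eta,R^3\sqrt\eta\})$ on some well-specified, well-conditioned model, with probability bounded below independently of the sample size. For $\pm1$ attributes in fixed dimension, a new release attains this floor up to a constant as the sample size grows. For $\varepsilon\le1$ and $\delta\le1/2$, the floor has order $R^3$ for general bounded features as well. With two parties, $\pm1$ attributes, one fixed task and no limit on the size of the released table, there is no floor.

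## 1 Introduction

A published table is most useful when it can be analyzed like any other table. If the analyst must first undo the privacy noise, standard software no longer applies. The requirement is hard to meet when the columns have different owners. One clinic may hold a blood marker, a second an imaging result and a third the diagnosis, so that nobody sees a whole record.

Wu et al. (2022) showed that it can be met for linear regression. In their method RMGM-OLS, all parties mix their rows with the same random sign matrix and then add Gaussian noise. Mixing preserves second moments and makes the noise negligible, so ordinary least squares on the released table converges to the non-private optimum. They recommend this design over de-biasing at training time, which they find unstable. The first future direction they name is logistic regression with the same asymptotic guarantee.

Mixing does not preserve the higher moments on which logistic regression depends. That observation rules out only one mechanism. The parties could publish any number of rows, with arbitrarily large or small entries, computed by arbitrary nonlinear functions. The table need not resemble the data at all. This freedom is real: we show that two parties can use it to make logistic regression output essentially any function of their private messages.

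Three parties cannot. With $R\le1$ and $\eta$ as above, define
$$
\Phi=\min\{R\eta,\;R^3\sqrt\eta\}.
$$
In summary, we prove three results about unmodified logistic regression.

- When two features and the label have three different owners, every release has error $\Omega(\Phi)$ with non-vanishing probability on some well-specified model (Theorem 1).
- On well-conditioned tasks in fixed dimension, limiting error $O(R^3)$ is attainable for bounded features, and $O(\Phi)$ for $\pm1$ features (Theorem 2). The second release combines mixed rows with a few magnified randomized-response rows.
- With two parties, $\pm1$ attributes and one fixed task, the limiting error can be zero (Theorem 3).

## 2 Preliminary

The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ and the notation $O(\cdot)$ hide positive absolute constants, unless the dimension is said to be fixed. The constants $c_d,C_d$ depend only on $d$. Throughout, $\varepsilon>0$, $0\le\delta<1$ and $0<R\le1$.

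*Differential privacy* (Dwork et al., 2006). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in A]\le e^\varepsilon\mathbb P[\mathcal M(D')\in A]+\delta$ for all events $A$ and all $D,D'$ that differ in one row. We use a standard consequence (see Kairouz et al., 2015).

**Lemma 1.** *Let $x$ be uniform on $\{\pm1\}^n$ and let $\mathcal M$ be $(\varepsilon,\delta)$-DP. Every guess of $x_i$ from $\mathcal M(x)$ and the other bits errs with probability at least $\eta$.*

Indeed, once the other bits are fixed, the two error probabilities satisfy $1-e_\pm\le e^\varepsilon e_\mp+\delta$. Adding these inequalities gives the claim.

*Randomized response* (Warner, 1965). On $\{\pm1\}^s$, this mechanism outputs a uniform vector with probability $\pi=2^s(1-\delta)/(2^s-1+e^\varepsilon)$, and otherwise outputs its input. It is $(\varepsilon,\delta)$-DP. For $s\ge1$ we have $\pi<1$ and $\pi\le2^s\eta$.

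*Correlated inputs.* For a randomized function $f$ of a uniform $x\in\{\pm1\}^n$, write $\hat f(A)=\mathbb E[f\prod_{i\in A}x_i]$.

**Lemma 2** (O'Donnell, 2014, Chapters 1–2). *Let $(x_i,x_i')$ be independent pairs of uniform signs with correlation $\rho$. Let $f,f'$ be square-integrable and computed from $x,x'$ with independent coins. Then*
$$
\sum_A\hat f(A)^2\le\mathbb Ef^2,\qquad \mathbb E[ff']=\sum_A\rho^{|A|}\hat f(A)\hat f'(A).
$$
*In particular, if $\rho=1/2$ then $\operatorname{Var}f\le2\,\mathbb E(f-f')^2$.*

**Lemma 3** (Newey and McFadden, 1994, Theorem 2.7). *Suppose that random convex functions on $\mathbb R^d$ converge pointwise in probability to a deterministic function with a unique minimizer $\theta_0$. Then their minimizers exist with probability tending to one and converge to $\theta_0$ in probability.*

## 3 Notation and Problem Setup

**Notations.** The table $D$ has $n$ rows $(\mathbf x,y)$, drawn independently from a distribution $\mathcal P$ on $[-1,1]^d\times\{\pm1\}$. Its columns are divided among $m$ parties. Party $j$ holds the block $D^j$, which has $d_j\ge1$ columns.

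**Dataset release algorithm.** We use the model of Wu et al. (2022), except that different parties may run different algorithms. The parties share a random variable $B$ that is independent of the data. From $D^j$, $B$ and its own coins, party $j$ computes a real $k\times d_j$ matrix. These matrices are placed side by side, giving rows $(X_t,Y_t)$ with $Y_t\in\{\pm1\}$. The number of rows $k$ is arbitrary.

**Privacy constraint.** For every value of $B$, the output of each party is $(\varepsilon,\delta)$-DP in that party's block.

**Utility target.** The logistic loss is
$$
\ell(\mathbf w;\mathbf x,y)=\log(1+e^{-y\,\mathbf w^\top\mathbf x})=\log\big(2\cosh(\mathbf w^\top\mathbf x/2)\big)-y\,\mathbf w^\top\mathbf x/2. \tag{1}
$$
As in Wu et al., the analyst may select the features. A *task* is a distribution together with a selection, and $\mathbf x$ and $X_t$ then denote the selected coordinates. The target $\mathbf w^*$ minimizes $\mathbb E_{\mathcal P}\,\ell$. The analyst computes
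$$
\hat{\mathbf w}_n=\arg\min_{\mathbf w}\sum_{t=1}^k\ell(\mathbf w;X_t,Y_t).
$$
If there is no unique minimizer, we count the error as infinite.

A task is *$R$-regular* if $\mathbb E[\mathbf x\mathbf x^\top]\succeq I/2$ and $\mathbf w^*$ exists with $\|\mathbf w^*\|\le R$. It is *well specified* if $\mathbb E[y\mid\mathbf x]=\tanh(\mathbf w^{*\top}\mathbf x/2)$.

The *error floor* is the infimum of the numbers $\beta$ for which some sequence of releases satisfies
$$
\lim_{n\to\infty}\mathbb P\big[\|\hat{\mathbf w}_n-\mathbf w^*\|>\beta\big]=0
$$
on every $R$-regular task. The releases may depend on $R$. Asymptotic optimality in the sense of Wu et al. would make the floor zero.

## 4 Methodology

We first give the lower bound, then a release that matches it, and finally the two-party construction. The proofs are in the Appendix.

### 4.1 A Lower Bound for Three Parties

Let three parties hold $x_1$, $x_2$ and $y$. Informally, the argument has three steps.

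1. *The label can be eliminated.* By (1), the released label enters the first score equation only through $\sum_tX_{t1}Y_t$. Replacing the second party's data by an independent column leaves this sum unchanged. If both fits are accurate, we obtain an identity that involves only the released features.
2. *These identities fix six orders of moments.* Up to a common factor, the released features must reproduce the second moments of the data and the fourth and sixth moments of each column. They must also satisfy $|X_{t1}|\approx|X_{t2}|$ on the rows that carry the fourth moment.
3. *Such rows cannot be private.* To lose no correlation, an entry must be almost linear in the party's data. A linear form of nearly constant magnitude has a large coefficient, and therefore reveals a record.

**Theorem 1.** *There is a prior $\Pi$, depending only on $R$, on well-specified $R$-regular distributions over $\{\pm1\}^2\times\{\pm1\}$ with the following property. For all $n$ and $k$, and every release in which $x_1,x_2,y$ have three different owners,*
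$$
\mathbb E_{\mathcal P\sim\Pi}\;\mathbb P\big[\|\hat{\mathbf w}_n-\mathbf w^*\|>c\,\Phi\big]\;\ge\;c\,(\Phi/R)^3.
$$
*This holds even if only the owner of $x_1$ is required to be $(\varepsilon,\delta)$-DP.*

Since $\Pi$ does not depend on $n$, the theorem excludes pointwise consistency as well as uniform consistency.

**Corollary 1.** *Let $m\ge3$.*

*(a) The error floor is at least $c\,\Phi$, already for $\pm1$ attributes and tasks with two features.*

*(b) For every sequence of releases and every finite $\beta$, there is a well-specified task with two features in $[-1,1]$ and $\mathbb E[\mathbf x\mathbf x^\top]\succ0$ on which $\mathbb P[\|\hat{\mathbf w}_n-\mathbf w^*\|>\beta]$ does not tend to zero.*

The task in (b) need not be $R$-regular, but it satisfies all three distributional assumptions of Wu et al.

### 4.2 Random Mixing with Magnified Randomized Response

Mixed rows have the right second moments and the wrong fourth moments. Randomized-response rows retain the fourth moments, but weaken correlations by a fraction of order $\eta$. We give the latter rows a share $p$ of the second moment and magnify them until they supply the whole fourth moment.

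> **Algorithm 1 (Hybrid release)**
>
> **Input:** $D,\varepsilon,\delta$ and $p\in[0,1)$. Set $b=\lfloor\sqrt{n/2}\rfloor$, $W=n^{1/4}$ and $\alpha=\sqrt{(1-p)W/b}$. The parties share independent uniform signs $B_1,\dots,B_n$.
>
> 1. Split the first $b^2$ records into $b$ batches of size $b$. For each batch $I$, party $j$ computes $z^j=b^{-1/2}\big(\sum_{i\in I}B_iD_i^j+\nu^j\big)$. The entries of $\nu^j$ are fresh Laplace variables of scale $2d_j/\varepsilon$. Write $(z_x,z_y)$ for the concatenation.
> 2. For each batch, publish the features $\alpha z_x$. The label owner publishes a random sign whose mean is $\alpha z_y/(1-p)$, clipped to $[-1,1]$.
> 3. For each of the next $\lfloor p^2W\rfloor$ records, every party applies randomized response to its features. Writing $\tilde{\mathbf x}$ for the result, publish $\tilde{\mathbf x}/\sqrt p$, with a fair coin as the label.

**Dataset release algorithm.** Each record enters at most one Laplace mechanism or one randomized response at each party. The release is therefore $(\varepsilon,\delta)$-DP for every $B$. Step 3 requires $\pm1$ features and is absent when $p=0$.

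**Training algorithm.** The analyst runs unmodified logistic regression. The mixed rows are so small that the loss is essentially quadratic on them. Apart from the errors of randomized response, the limiting score equation is the true one with $\tanh$ replaced by
$$
h_p(t)=(1-p)t+p^{3/2}\tanh(t/\sqrt p)=t-t^3/3+O(|t|^5/p).
$$
Randomized response costs about $p\eta R$, and the fifth-order mismatch costs about $R^5/p$. The two balance at $p=R^2/\sqrt\eta$.

**Theorem 2.** *For every division of the columns and every $R$-regular task, Algorithm 1 gives $\lim_n\mathbb P[\|\hat{\mathbf w}_n-\mathbf w^*\|>\beta]=0$ in each of the following cases.*

*(a) The features lie in $[-1,1]$, $p=0$ and $\beta=C_dR^3$.*

*(b) The features are $\pm1$, $p=\min\{R^2/\sqrt\eta,\,1-\eta\}$ and $\beta=C_d\Phi$.*

**Comparison with the lower bound.** Fix $d$ and let $m\ge3$. For $\pm1$ attributes, the error floor is
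$$
\Theta\big(\min\{R\eta,\;R^3\sqrt\eta\}\big)
$$
at every privacy level. If $\varepsilon\le1$ and $\delta\le1/2$, then $\eta>1/8$. The floor is then $\Theta(R^3)$ for general bounded features too. In this regime, no release improves by more than a constant factor on treating the logistic link as linear.

### 4.3 Two Parties

The third party is necessary in Theorem 1.

**Theorem 3.** *Let party 1 hold at least one feature, let party 2 hold the label and any remaining features, and consider the task that uses all features. Let $M_1,M_2$ be messages from finite sets, and let $F(M_1,M_2)\in\mathbb R^d$ be any function. For every $\beta>0$, each party $j$ can compute its columns from $M_j$ alone so that, always,*
$$
\|\hat{\mathbf w}_n-F(M_1,M_2)\|\le\beta.
$$
*Consequently, for $\pm1$ attributes, some sequence of private releases has $\hat{\mathbf w}_n\to\mathbf w^*$ in probability whenever $\mathbb E[\mathbf x\mathbf x^\top]\succ0$ and $\mathbf w^*$ exists.*

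The table has a block of rows for every possible value of $M_1$, so this construction is not practical. It shows that merging any two of the three parties in Theorem 1 removes the floor.

## 5 Related Work

**Private release of vertically partitioned data.** The model, random mixing with a shared matrix and the question studied here come from Wu et al. (2022). Vertical synthesis methods such as those of Tajeddine et al. (2020) and Zhao et al. (2024) fit a joint model before producing a table, and so fall outside this model.

**Estimation with an unrestricted analyst.** Minimax rates are known for moments and densities under componentwise local privacy (Amorino and Gloter, 2023). For two separately private parties they are known, up to logarithms, for correlation (Chakraborty et al., 2025), non-interactive linear regression (Auddy et al., 2026) and covariance (Zare Moayedi et al., 2026). These rates tend to zero with $n$. Theorem 1 fixes the learner and gives a bound that does not. Our use of disjoint batches with Laplace noise follows Chakraborty et al.

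**Bias from noisy covariates.** Additive measurement error is known to bias logistic regression (Stefanski and Carroll, 1985). Ruiz (2026) computes the attenuation caused by attribute-wise randomization. These results concern specified noise processes. To our knowledge, no earlier lower bound for logistic regression covers all releases.

**Sources of the techniques.** Our first step is a logistic form of the omitted-variable formula (compare Gail et al., 1984). Limits on the correlation that separate parties can produce go back to Witsenhausen (1975). Lemma 4 is in the spirit of the theorem of Friedgut, Kalai and Naor (2002). Lemma 5 uses the classical device of identifying an atomic measure by a nonnegative test function with a double zero (Karlin and Studden, 1966).

## 6 Conclusion

With three separate owners, a private release can make unmodified least squares consistent, but cannot do so for unmodified logistic regression. For $R\le1$ and $\pm1$ attributes in fixed dimension, we determined the remaining error up to a constant. Removing it requires a change of model, such as de-biasing at training time.

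**Future work.** We have not determined the floor for large $R$, or for continuous features when $\varepsilon$ is large. Our lower bound does not treat a fitted intercept. For wider tables, it relies on the analyst being allowed to select two features. Its failure probability is polynomial in $R$ and $\eta$, and we do not know whether an absolute constant is possible.

## Appendix A: Proofs of Useful Lemmas

Below, $0<r\le r_0$, where $r_0\le1/28$ is a sufficiently small absolute constant.

The first lemma is the only place where the lower bound uses privacy.

**Lemma 4.** *Let $u$ be a bounded, real, $(\varepsilon,\delta)$-DP function of a uniform $x\in\{\pm1\}^n$. Let $L=\sum_i\hat u(\{i\})x_i$ and $\xi=\mathbb E(u-L)^2$. Then*
$$
\mathbb Eu^4\le C\operatorname{Var}(u^2)+C\sqrt{\xi\,\mathbb Eu^6/\eta}.
$$

*Proof.* Write $l_i=\hat u(\{i\})$. If $l_i\ne0$, guess $x_i$ by the sign of $l_i(u-\sum_{i'\ne i}l_{i'}x_{i'})$. The guess errs only if $|u-L|\ge|l_i|$. Markov's inequality and Lemma 1 give $l_i^2\le\xi/\eta$.

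By homogeneity, assume $\mathbb Eu^2=1$. Then $\mathbb Eu^4=1+\operatorname{Var}(u^2)$ and $\mathbb Eu^6\ge1$. It therefore suffices to show that $\operatorname{Var}(u^2)\le c_0$ and $\xi\le c_0\eta$ cannot both hold, for a small absolute $c_0$.

Suppose that they do. Then $s=\sum_il_i^2=1-\xi\ge1-c_0$ and $\max_il_i^2\le c_0$, so
$$
\operatorname{Var}(L^2)=2\Big(s^2-\sum_il_i^4\Big)\ge2s(s-c_0)\ge1.
$$
On the other hand, $\big||u|-1\big|\le|u^2-1|$ gives $\big(\mathbb E(|L|-1)^2\big)^{1/2}\le2\sqrt{c_0}$. We also have $(L^2-1)^2\le\big||L|-1\big|(1+|L|)^3$, and $\mathbb EL^6\le15$ by Khintchine's inequality. Cauchy–Schwarz now gives $\operatorname{Var}(L^2)\le C\sqrt{c_0}$, a contradiction. ∎

The next lemma recovers moments from the logistic potential, with no bound on the entries.

**Lemma 5.** *Suppose that real numbers $z_1,\dots,z_k,\Lambda$ satisfy*
$$
\int_1^2\Big|\sum_t\log\cosh(sz_t)-\Lambda r^{-2}\log\cosh(sr)\Big|\,ds\le\mathcal E.
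$$
*Then*
$$
\sum_{|z_t|>1}|z_t|=O(\mathcal E),\qquad \sum_{|z_t|\le1}z_t^{2i+2}=\Lambda r^{2i}+O(\mathcal E)\quad(i=0,1,2).
$$

*Proof.* For $v\ge0$, let
$$
g(v)=\frac{2\log\cosh\sqrt v}{v}=1-\frac v6+\frac{2v^2}{45}+O(v^3).
$$
The product formula for $\cosh$ gives
$$
g(v)=2\sum_{l\ge1}\int_0^1\frac{ds}{\pi^2(l-1/2)^2+sv},
$$
so $g$ is strictly convex. Also $\sqrt v\,g(v)\to2$ as $v\to\infty$.

Define the linear functional $\mathcal Lf=\sum_tz_t^2f(z_t^2)-\Lambda f(r^2)$, and put
$$
g_i(v)=\int_i^{i+1}g(\theta v)\,d\theta,\qquad f_0=g_1,\quad f_1=g_1-g_2,\quad f_2=g_1-2g_2+g_3.
$$
Substituting $\theta=s^2$ in the hypothesis gives $|\mathcal Lf_i|\le C\mathcal E$. These three fixed smooth functions have the following properties.

- Near zero, $f_0=1+O(v)$, $f_1=v/6+O(v^2)$ and $f_2=4v^2/45+O(v^3)$.
- Each satisfies $|f_i(v)|\le C\min\{1,v^{-1/2}\}$.
- We have $f_2>0$ on $(0,\infty)$, and $\sqrt v\,f_2(v)$ has a positive limit. This follows from the strict convexity of $g$ and of $\theta^{-1/2}$.

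For a function $h$ that is smooth on $[0,1]$, let $Jh$ be the combination of $f_0,f_1$ with the same value and derivative as $h$ at $r^2$. The Wronskian of $f_0,f_1$ is nonzero at $0$. Hence $Jh$ exists, and its coefficients are $O(|h(r^2)|+|h'(r^2)|)$. In particular, the coefficients of $Jf_2$ are $O(r^2)$.

Let $V(v)=(v-r^2)^2$ for $v\le1$, and $V(v)=v^{-1/2}$ for $v>1$. We claim that $f_2-Jf_2\ge cV$. Choose an absolute $v_0\in(0,1)$ with $f_2''\ge c$ on $[0,v_0]$. For small $r_0$, the function $f_2-Jf_2$ has second derivative at least $c/2$ there and a double zero at $r^2<v_0$. This proves the claim on $[0,v_0]$. For $v\ge v_0$, it follows from $f_2\ge cv^{-1/2}$ and $|Jf_2|\le Cr^2v^{-1/2}$.

Both sides of the claim vanish at $r^2$, so
$$
\sum_tz_t^2V(z_t^2)\le C\,\mathcal L(f_2-Jf_2)\le C\mathcal E.
$$
This contains the first assertion. For $h(v)=v^i\mathbf 1\{v\le1\}$, Taylor's theorem on $[0,1]$ and the decay of $f_0,f_1$ give $|h-Jh|\le CV$. Thus
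$$
|\mathcal Lh|\le|\mathcal LJh|+C\sum_tz_t^2V(z_t^2)\le C\mathcal E,
$$
which is the second assertion. ∎

We now define the identities that an accurate release must obey. Fix $\rho\in\{\pm1/2\}$, and let $\mathbf x$ be a pair of uniform signs with correlation $\rho$. For $\omega\in\Omega=[-9,9]^2$, put
$$
q(\omega)=r^{-1}\mathbb E[\mathbf x\tanh(r\,\omega^\top\mathbf x)],\qquad \mu_j(\omega)=r^{-1}\operatorname{artanh}(r\,q_j(\omega)). \tag{2}
$$
Both $q$ and $\mu$ are within $O(r^2)$ in $C^2(\Omega)$ of the linear map $\omega\mapsto\Sigma\omega$, where $\Sigma=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$.

For rows $a_1,\dots,a_k\in\mathbb R^2$, define
$$
G(\omega)=\sum_ta_t\tanh(\omega^\top a_t),\qquad
\Delta_j(\omega)=G_j(\omega)-\sum_ta_{tj}\tanh(\mu_j(\omega)a_{tj}).
$$
Let $\mathcal E=\int_\Omega(|\Delta_1|+|\Delta_2|)$ and $\bar a_{tj}=a_{tj}\mathbf 1\{|a_{tj}|\le1\}$.

**Lemma 6.** *For every such table there is a real $\lambda$ such that, for $j=1,2$ and $i=0,1,2$,*
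$$
\begin{aligned}
\sum_t\bar a_{tj}^{\,2i+2}&=\lambda r^{2i}+O(\mathcal E),&\qquad \sum_t\bar a_{t1}\bar a_{t2}&=\lambda\rho+O(\mathcal E),\\
\sum_t(\bar a_{t1}^2-\bar a_{t2}^2)^2&=O(\mathcal E),& \sum_{t:\,|a_{tj}|>1}|a_{tj}|&=O(\mathcal E).
\end{aligned} \tag{3}
$$

*Proof.* **Step 1: $G$ is close to a multiple of $q$.** Let
$$
F_j(z)=\sum_ta_{tj}\tanh\big(a_{tj}\operatorname{artanh}(rz)/r\big).
$$
This function is smooth and odd, and $G_j=F_j(q_j)+\Delta_j$.

The Jacobian $Dq$ is positive definite on $\Omega$, so $q$ is injective. For $z\in[-4,4]^2$, the map $\omega\mapsto\omega+\Sigma^{-1}(z-q(\omega))$ is a contraction of $\Omega$ into $[-8.5,8.5]^2$. Hence $z$ has its preimage under $q$ in that square. Also $q([-2,2]^2)\subset(-4,4)^2$, and $\partial_2q_1=\partial_1q_2=\rho+O(r^2)$ is bounded away from zero.

Since $G$ is a gradient, $\int(G_1\partial_2\chi-G_2\partial_1\chi)=0$ for every $C^1$ function $\chi$ supported inside $\Omega$. Substituting for $G_j$ and integrating by parts gives
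$$
\Big|\int_\Omega\big(F_1'(q_1)-F_2'(q_2)\big)\,\partial_2q_1\;\chi\Big|\le\|\nabla\chi\|_\infty\,\mathcal E.
$$
For $f,g\in C_c^1(-4,4)$, take $\chi=f(q_1)g(q_2)\det(Dq)/\partial_2q_1$ and change variables to $q$. We obtain
$$
\Big|\int F_1'f\int g-\int f\int F_2'g\Big|\le C\|f'\|_\infty\|g'\|_\infty\,\mathcal E. \tag{4}
$$
Fix one such $g$ with integral $1$, and set $\lambda=\int F_2'g$. Then (4) reads
$$
\Big|\int(F_1(z)-\lambda z)f'(z)\,dz\Big|\le C\|f'\|_\infty\mathcal E.
$$
Here $F_1(z)-\lambda z$ is odd, and $f'$ can be any odd continuous function supported in $(-4,4)$. Therefore
$$
\int_{-4}^4|F_j(z)-\lambda z|\,dz\le C\mathcal E \tag{5}
$$
for $j=1$. The symmetric argument treats $j=2$ with $\int F_1'g$ in place of $\lambda$. By (4) with $f=g$, these two numbers differ by $O(\mathcal E)$, so (5) holds for both $j$. Consequently
$$
\int_{[-2,2]^2}\|G-\lambda q\|\le C\mathcal E. \tag{6}
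$$

**Step 2: restriction to four lines.** Let
$$
\Psi(\omega)=\sum_t\log\cosh(\omega^\top a_t)-\lambda r^{-2}\,\mathbb E\log\cosh(r\,\omega^\top\mathbf x).
$$
Then $\Psi(0)=0$ and $\nabla\Psi=G-\lambda q$. On the $j$th axis, $\partial_j\Psi(se_j)=F_j(z)-\lambda z$ with $z=\tanh(rs)/r$. So (5) gives $|\Psi(se_j)|\le C\mathcal E$ for $|s|\le2$. Integrating $\partial_2\Psi$ vertically from the first axis and using (6), we also get
$$
\int_1^2|\Psi(s/2,\pm s/2)|\,ds\le C\mathcal E.
$$
Thus Lemma 5 applies to $z_t=a_{tj}$ with $\Lambda=\lambda$, and to $z_t=(a_{t1}\pm a_{t2})/2$ with $\Lambda=\lambda(1\pm\rho)/2$.

**Step 3: the moments.** The two axes give the first and last formulas in (3). In particular, only $O(\mathcal E)$ rows have an entry of magnitude above $1$. Each such row contributes at most $1$ to any truncated sum. For $z_t^\pm=(\bar a_{t1}\pm\bar a_{t2})/2$, the two diagonals therefore give
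$$
\sum_t(z_t^\pm)^{2i+2}=\tfrac12\lambda(1\pm\rho)r^{2i}+O(\mathcal E).
$$
The remaining formulas follow from the identities
$$
\bar a_{t1}\bar a_{t2}=(z_t^+)^2-(z_t^-)^2,\qquad
(\bar a_{t1}^2-\bar a_{t2}^2)^2=\tfrac43(\bar a_{t1}^4+\bar a_{t2}^4)-\tfrac83\big((z_t^+)^4+(z_t^-)^4\big).\qquad∎
$$

## Appendix B: Proofs in Section 4

### Proof of Theorem 1

Set $r=r_0R$ and $\kappa=c_1\min\{\eta,r^2\sqrt\eta\}$. The small absolute constant $c_1$ is chosen last, and no constant $C$ below depends on it.

**Step 1: the prior.** Under $\mathcal P_{\rho,\omega}$, the features are uniform signs with correlation $\rho$, and $\mathbb E[y\mid\mathbf x]=\tanh(r\,\omega^\top\mathbf x)$. This model is well specified with $\mathbf w^*=2r\omega$.

To sample from $\Pi$, draw $\rho\in\{\pm1/2\}$ and $\omega\in\Omega$ uniformly. Then choose uniformly among
$$
\mathcal P_{\rho,\omega},\qquad\mathcal P_{0,\mu_1(\omega)e_1},\qquad\mathcal P_{0,\mu_2(\omega)e_2}.
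$$
All three are $R$-regular, because $\|\omega\|$ and $|\mu_j|$ are at most $14$.

The pair $(x_j,y)$ has the same law under $\mathcal P_{\rho,\omega}$ as under $\mathcal P_{0,\mu_j(\omega)e_j}$. In both cases it is a pair of uniform signs, with correlation $rq_j(\omega)$ by (2).

Write $a_t=rX_t$ and $\hat\omega=\hat{\mathbf w}_n/(2r)$. The score equation is
$$
\sum_ta_t\tanh(\hat\omega^\top a_t)=\sum_ta_tY_t. \tag{7}
$$
Say that a fit *fails* unless $\hat\omega$ exists uniquely and lies within $\kappa$ of its true value. Since $2r\kappa\ge c\,\Phi$ and $\kappa^3\ge c(\Phi/R)^3$, it suffices to show that the average failure probability exceeds $\kappa^3$.

Suppose that it does not. Fix a value of $B$ for which the conditional average is at most $\kappa^3$. For each $\rho$ and each of the three types of distribution, the failure probability averaged over $\omega$ is then at most $6\kappa^3$. Note that each released feature column has the same marginal law under all these distributions.

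**Step 2: eliminating the label.** Let
$$
\varphi(z)=\min\{z^2,|z|\},\qquad N_j=\sum_t\varphi(a_{tj}),\qquad N=N_1+N_2.
$$
Then $\sum_t\varphi(\|a_t\|)\le2N$, and $|\Delta_j|\le CN$ on $\Omega$. We claim that, for each $\rho=\pm1/2$,
$$
\mathbb P[\,N>0\text{ and }\mathcal E\le C\kappa N\,]\ge1-C\kappa. \tag{8}
$$

We need one elementary bound. If a real random variable $s$ has density at most an absolute constant, then for real $z$ and $h\ge0$,
$$
\mathbb E\big[\,|z|\,(\tanh(sz+h)-\tanh(sz-h))\,\big]\le Ch\min\{1,|z|\}. \tag{9}
$$
This holds because $\tanh(v+h)-\tanh(v-h)$ is at most $2h$ and has integral $4h$ over $v\in\mathbb R$.

Choose $\tau$ with $\mathbb P[N_2\le\tau]\ge\kappa$ and $\mathbb P[N_2<\tau]\le\kappa$. Draw $\omega$ uniformly and run the release on data from $\mathcal P_{\rho,\omega}$. Independently, run party 2 on a fresh uniform column, and condition its scaled output $(a'_{t2})_t$ on $N_2':=\sum_t\varphi(a'_{t2})\le\tau$. Put $a_t'=(a_{t1},a'_{t2})$.

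Without the conditioning, $(a_t',Y_t)_t$ would be a scaled release from $\mathcal P_{0,\mu_1(\omega)e_1}$. Let $Z$ be the event that the fit on $(a,Y)$ or the fit on $(a',Y)$ fails. Then
$$
\mathbb P[Z]\le6\kappa^3+6\kappa^3/\kappa\le12\kappa^2.
$$

Outside $Z$, the first coordinate of (7) has the same right side for both tables. Hence
$$
\sum_ta_{t1}\tanh(\hat\omega^\top a_t)=\sum_ta_{t1}\tanh(\hat\omega'^\top a_t'),
$$
where $\|\hat\omega-\omega\|\le\kappa$ and $\|\hat\omega'-\mu_1(\omega)e_1\|\le\kappa$. By monotonicity of $\tanh$,
$$
\begin{aligned}
|\Delta_1(\omega)|\le{}&\sum_t\|a_t\|\Big(\tanh(\omega^\top a_t+\kappa\|a_t\|)-\tanh(\omega^\top a_t-\kappa\|a_t\|)\Big)\\
&+\sum_t|a_{t1}|\Big(\tanh(\mu_1a_{t1}+\kappa\|a_t'\|)-\tanh(\mu_1a_{t1}-\kappa\|a_t'\|)\Big).
\end{aligned}
$$

The tables $a,a'$ are independent of $\omega$, since the feature owners never see the label. Every unit projection of $\omega$ has bounded density. So does $\mu_1(\omega)$, because $\partial_1\mu_1\ge1/2$. Take the conditional expectation given $(a,a')$, using (9) outside $Z$ and $|\Delta_1|\le CN$ on $Z$. This gives
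$$
\int_\Omega|\Delta_1|\le C\kappa(N+N_2')+CN\,\mathbb P[Z\mid a,a'].
$$
By Markov's inequality, the last probability is at most $\kappa$, except with probability $12\kappa$. Also $N_2'\le\tau\le N_2$, except with probability $\kappa$.

The same argument applies to $\Delta_2$. Finally, $N=0$ forces the fit to fail, so it has probability at most $6\kappa^3$. This proves (8).

By (3), $N=2\lambda+O(\mathcal E)$. On the event in (8) we therefore have $\lambda>0$, and every error term in (3) is $O(\kappa\lambda)$. Call this the *good event*. The number $\lambda$ is still random.

**Step 3: a deterministic scale.** Write $\mathbb E_\pm$ for expectation under $\rho=\pm1/2$. Let $S_j=\sum_t\bar a_{tj}^2$, and let $T$ be a median of $S_1$. Since $S_1>0$ on the good event, $T>0$. Let $\psi_j$ be $\log(S_j/T)$ clipped to $[-1,1]$.

On the good event, $\psi_1-\psi_2=O(\kappa)$, so $\mathbb E_+(\psi_1-\psi_2)^2\le C\kappa$. Lemma 2 gives $\operatorname{Var}\psi_1\le C\kappa$. Zero is a median of $\psi_1$, and a mean lies within one standard deviation of a median. Hence $\mathbb E\psi_1^2\le C\kappa$, and then $\mathbb E\psi_2^2\le C\kappa$.

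It follows that $S_j\in[T/e,eT]$, except with probability $C\kappa$. Define the event
$$
\Gamma_j=\Big\{\frac Te\le S_j\le eT,\quad \frac{r^2T}6\le\sum_t\bar a_{tj}^4\le6r^2T,\quad\sum_t\bar a_{tj}^6\le C_0(r^4+\kappa)T\Big\}.
$$
By (3) and $\kappa\le c_1r^2$, it has probability at least $1-C\kappa$ for a suitable absolute $C_0$. It depends only on the output of party $j$, so this bound holds under both values of $\rho$.

Put $u_{tj}=\bar a_{tj}\mathbf 1_{\Gamma_j}$. Each $u_{t1}$ is a bounded $(\varepsilon,\delta)$-DP function of the first column, and
$$
\sum_t\mathbb Eu_{t1}^4\ge r^2T/12,\qquad\sum_t\mathbb Eu_{t1}^6\le C(r^4+\kappa)T. \tag{10}
$$

**Step 4: nearly constant magnitude and near linearity.** Consider the two quantities
$$
\sum_t(u_{t1}^2-u_{t2}^2)^2\qquad\text{and}\qquad\sum_t\Big(u_{t1}u_{t2}-\frac\rho2(u_{t1}^2+u_{t2}^2)\Big).
$$
Both are always $O(T)$. By (3), both are $O(\kappa T)$ when $\Gamma_1$, $\Gamma_2$ and the good event hold. Their expectations are therefore $O(\kappa T)$.

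For the first quantity, Lemma 2 yields
$$
\sum_t\operatorname{Var}(u_{t1}^2)\le C\kappa T. \tag{11}
$$

For the second, let $U=\frac12\sum_{t,j}\mathbb Eu_{tj}^2$ and $\xi_{tj}=\mathbb Eu_{tj}^2-\sum_i\hat u_{tj}(\{i\})^2$. Subtract the estimates for the two values of $\rho$ and apply Lemma 2:
$$
U-C\kappa T\le(\mathbb E_+-\mathbb E_-)\sum_tu_{t1}u_{t2}
=\sum_t\sum_{|A|\text{ odd}}2^{1-|A|}\hat u_{t1}(A)\hat u_{t2}(A)\le U-\frac38\sum_{t,j}\xi_{tj}.
$$
The last step bounds each product by the mean of the two squares, and uses $2^{1-|A|}\le1/4$ for $|A|\ge3$. Thus
$$
\sum_t\xi_{t1}\le C\kappa T. \tag{12}
$$

**Step 5: the contradiction.** Apply Lemma 4 to each $u_{t1}$ and sum over $t$. Cauchy–Schwarz and (10)–(12) give
$$
r^2\le C\kappa+C\sqrt{\kappa(r^4+\kappa)/\eta}.
$$
Our choice of $\kappa$ gives $\kappa\le c_1r^2$, $\kappa r^4/\eta\le c_1r^4$ and $\kappa^2/\eta\le c_1^2r^4$. So $r^2\le C\sqrt{c_1}\,r^2$, which is false for small $c_1$. ∎

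### Proof of Corollary 1

(a) Select one feature from each of two parties that do not own the label. Let all other features be independent uniform signs. Their owners can treat them as private coins, so Theorem 1 applies to the selected columns. If the failure probability tended to zero for every $\mathcal P$, dominated convergence would make its $\Pi$-average tend to zero. This contradicts Theorem 1.

(b) Take $R=1$ and $0<s\le1$. Define a new release on $\pm1$ data by running the given release on the features $s\mathbf x$ and dividing its output features by $s$. Both the fitted and the optimal weights of the new problem are $s$ times those of the problem with features $s\mathbf x$. By the argument for (a), the given release has error above $c\,\Phi/s$ with non-vanishing probability on some such problem. Choose $s\le c\,\Phi/\beta$. ∎

### Proof of Theorem 2

Write $\theta=\mathbf w/2$ and $H=\mathbb E[\mathbf x\mathbf x^\top]$. The analyst minimizes
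$$
L_n(\theta)=\frac1W\sum_t\big(\log\cosh(\theta^\top X_t)-Y_t\,\theta^\top X_t\big).
$$

**Step 1: the limiting objective.** The released rows are independent when we also average over $B$. Each summand has magnitude at most $2|\theta^\top X_t|$, and $W^{-1}\sum_t\mathbb E\|X_t\|^2$ stays bounded. Hence $\operatorname{Var}L_n(\theta)\to0$.

The vector $(z_x,z_y)$ has bounded fourth moments, and its second moments converge to those of $(\mathbf x,y)$. Also $\alpha\to0$ and $b\alpha^2/W=1-p$. We have $\log\cosh v=v^2/2+O(v^4)$, and clipping changes $v$ by at most $|v|^3$. Therefore $L_n(\theta)$ converges in probability to
$$
L(\theta)=\frac{1-p}2\,\theta^\top H\theta-\theta^\top\mathbb E[\mathbf xy]+p^2\,\mathbb E\log\cosh(\theta^\top\tilde{\mathbf x}/\sqrt p),
$$
with the last term absent when $p=0$.

This function is $(1-p)/2$-strongly convex. Let $\theta_p$ be its minimizer. The Laplace noise gives the released features full column rank almost surely once $b\ge d$, so $L_n$ is strictly convex. Lemma 3 gives $\hat{\mathbf w}_n\to2\theta_p$ in probability.

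It remains to compare $\theta_p$ with $\theta^*=\mathbf w^*/2$, which satisfies $\mathbb E[\mathbf xy]=\mathbb E[\mathbf x\tanh(\theta^{*\top}\mathbf x)]$.

**Step 2: case (a).** Here
$$
\nabla L(\theta^*)=\mathbb E\big[\mathbf x\big(\theta^{*\top}\mathbf x-\tanh(\theta^{*\top}\mathbf x)\big)\big]
$$
has norm at most $C_dR^3$. Strong convexity finishes the proof.

**Step 3: case (b).** Write $\tanh v=v-v^3/3+e(v)$. For all real $v$, $|e(v)|\le C|v|^5$ and $|e'(v)|\le Cv^4$. Since $h_p(v)=v-v^3/3+p^{3/2}e(v/\sqrt p)$, we get $|\partial_ph_p(v)|\le C|v|^5/p^2$. Integrating from $p$ to $1$ gives
$$
|h_p(v)-\tanh v|\le C|v|^5(1-p)/p.
$$
Moreover, $\mathbb P[\tilde{\mathbf x}\ne\mathbf x]\le C_d\eta$, and $\|p^{3/2}\mathbf x\tanh(\theta^{*\top}\mathbf x/\sqrt p)\|\le C_d\,pR$ on the cube. Hence
$$
\|\nabla L(\theta^*)\|\le C_d\Big(R^5\,\frac{1-p}p+p\eta R\Big).
$$
If $p=R^2/\sqrt\eta$, this is at most $C_dR^3\sqrt\eta$, and $R^3\sqrt\eta\le R\eta$. If $p=1-\eta\ge1/2$, it is at most $C_dR\eta$, and $R\eta\le2R^3\sqrt\eta$. In both cases $\|\nabla L(\theta^*)\|\le C_d\Phi$.

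Let $c_d\le1/2$ be small. If $1-p\ge c_d$, strong convexity gives $\|\theta_p-\theta^*\|\le C_d\Phi$.

Otherwise $p\ge1/2$ and $\eta\le1-p<c_d$. Condition on which parties replace their features in randomized response. The second-moment matrix of $\tilde{\mathbf x}$ is then the direct sum of a principal submatrix of $H$ and an identity matrix. Thus $\mathbb E[\tilde{\mathbf x}\tilde{\mathbf x}^\top]\succeq I/2$. On the unit ball around $\theta^*$,
$$
\nabla^2L(\theta)\succeq p\,\mathbb E\big[\tilde{\mathbf x}\tilde{\mathbf x}^\top\operatorname{sech}^2(\theta^\top\tilde{\mathbf x}/\sqrt p)\big]\succeq\gamma_dI,
$$
where $\gamma_d>0$ depends only on $d$. For small $c_d$, we have $\|\nabla L(\theta^*)\|\le C_d\eta<\gamma_d$. The minimizer then lies in this ball, within $\|\nabla L(\theta^*)\|/\gamma_d\le C_d\Phi$ of $\theta^*$. ∎

### Proof of Theorem 3

Let the parties hold $s_1\ge1$ and $s_2\ge0$ features, and write $F=(F_1,F_2)$ accordingly. After a perturbation of size at most $\beta/2$, assume that $F_1$ never vanishes.

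**Step 1: a table whose least-squares solution is $F$.** For each possible value $i$ of $M_1$, create a block of $s_1$ rows. Let $K$ be a large public constant. Party 1 writes $KI$ in block $M_1$ and zero in all other rows. For each $i$, party 2 computes $(f_1,f_2)=F(i,M_2)$ and writes in block $i$ the features and real responses
$$
Q_i=-\frac{f_1f_2^\top}{K\|f_1\|^2},\qquad v_i=Kf_1+Q_if_2.
$$
Choose $K$ so that $\sum_iQ_i^\top Q_i\prec I$ for every $M_2$. Party 2 appends $s_2$ rows, with features $A=(I-\sum_iQ_i^\top Q_i)^{1/2}$ and responses $-A^{-1}\sum_iQ_i^\top v_i$.

The feature matrix has full column rank. Its normal equations are
$$
K^2\mathbf w_1+KQ_{M_1}\mathbf w_2=Kv_{M_1},\qquad KQ_{M_1}^\top\mathbf w_1+\mathbf w_2=0,
$$
and $F(M_1,M_2)$ solves them.

**Step 2: conversion to logistic regression.** For small $\alpha>0$, replace each row $(X,v)$ by $\lceil\alpha^{-2}\rceil$ rows with features $\alpha X$. Party 2 gives these rows $\pm1$ labels whose mean is within $2\alpha^2$ of $\alpha v/2$. By (1), their average loss is
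$$
\log2+\frac{\alpha^2}8\Big((\mathbf w^\top X)^2-2v\,\mathbf w^\top X\Big)+o(\alpha^2).
$$
By Lemma 3, the logistic minimizer tends to the least-squares solution as $\alpha\to0$. It is unique because the features have full column rank. There are finitely many message pairs, so one $\alpha$ gives accuracy $\beta/2$ for all of them.

**Step 3: consistency.** Let $M_j$ consist of randomized response applied to every row of $D^j$. Since $\pi<1$, the joint channel on a record is an invertible matrix. Apply its inverse to the empirical distribution of the randomized records and project onto the probability simplex. The result converges to $\mathcal P$ in probability.

Let $F$ minimize the logistic risk under this estimate, with $F=0$ if there is no unique minimizer. Lemma 3 gives $F\to\mathbf w^*$ in probability. Now apply Steps 1 and 2 with $\beta=1/n$. Each party only post-processes its own message, so the release is $(\varepsilon,\delta)$-DP. ∎
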